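# Boosting and Hard-Core Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hard-core set theorem of Klivans and Servedio takes a function which is $\epsilon$-hard for circuits of size $g$, together with a target advantage $\gamma$, and returns a set which depends on all three parameters. We show that one ordering of the inputs serves all parameter values at once, with the optimal set size. Whenever the function is $\epsilon$-hard for size $g=O(\epsilon 2^n/n)$, the first $2\epsilon 2^n$ inputs form a $\gamma$-hard-core set for size $\Omega(\gamma^2g/\log(1/\epsilon))$, for every $\gamma$. The same holds for every interval of these inputs, with its own density in place of $\epsilon$, and for circuits which may abstain. The ordering comes from a partition of the whole domain into hard-core sets whose sizes are exactly twice the successive drops in the best achievable error. As an application, we determine the smallest ratio of size to squared advantage for the XOR of $k$ copies of any $n$-bit function, up to a factor polynomial in $n$ and $k$.

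**Keywords:** boosting, hard-core sets, XOR lemma, circuit complexity

## 1. Introduction

### 1.1. Hard-Core Sets at One Scale and at All Scales

Suppose that every circuit of size $g$ errs on at least an $\epsilon$ fraction of the inputs of $f$. Impagliazzo (1995) proved that there is then a large *hard-core set*, on which somewhat smaller circuits predict $f$ with probability at most $1/2+\gamma$. Klivans and Servedio (2003) recognized his argument as a boosting algorithm and improved it by using other boosters. Their strongest result (Theorem 28 of their paper) gives a set of density $\epsilon/2$ which is hard-core for size $\Omega(\gamma^2g/\log(1/\epsilon))$, provided that $g=O(\epsilon^22^n/(n\log(1/\epsilon)))$.

For a fixed choice of $\epsilon$, $g$ and $\gamma$, later work has left little room for improvement. Holenstein (2005) reached the optimal density $2\epsilon$, and Barak, Hardt and Kale (2009) combined that density with the circuit size of Klivans and Servedio. This circuit size is optimal for strongly black-box proofs (Lu et al., 2011), and the factor $\gamma^2$ is necessary for any proof (Blanc et al., 2024; Kumar, 2025).

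A function, however, has a best achievable error at every circuit size. The known theorems give a separate set for each size, and say nothing about how these sets are related. One would like to say that some inputs are harder than others, and that larger circuits do better by mastering inputs in order of difficulty. This requires hard-core sets of optimal density which are nested, and whose differences are again hard-core.

The natural approach is to remove one hard-core set at a time, as in the argument of Wigderson used by Klivans and Servedio. But removing a $\gamma$-hard-core set of density $2\epsilon$ may remove $(1+2\gamma)\epsilon$ of a circuit's error. The excess can exceed the whole difference between the errors at two sizes, and reducing it costs a further factor in circuit size. We therefore construct all of the sets together.

### 1.2. Our Results

Our main result (Theorem 12) gives, for every $f$, an ordering of $\{0,1\}^n$ with the following property. Suppose that $f$ is $\epsilon$-hard for size $g$. Let $I$ be any interval among the first $2\epsilon2^n$ inputs, and let $\delta=|I|/2^n$. Then for every $\gamma$, the function $f$ is $\gamma$-hard-core on $I$ for size

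$$\Omega\left(\frac{\gamma^2\min\{g,\ |I|/n\}}{\ln(e/\delta)}\right).$$

The ordering depends only on $f$. Taking $I$ to be the whole initial segment recovers the theorem of Klivans and Servedio, with density $2\epsilon$ and under the weaker condition $g=O(\epsilon2^n/n)$.

*Table I. Hard-core constructions. Here $L=\log(1/\epsilon)$. Some of the earlier results are stated for measures.*

| Reference | Set size | Circuit size | Further guarantees |
|---|---|---|---|
| Klivans and Servedio (2003) | $\epsilon/2$ | $\Omega(\gamma^2/L)g$ | |
| Holenstein (2005) | $2\epsilon$ | $\Omega(\gamma^2/n)g$ | |
| Barak et al. (2009) | $2\epsilon$ | $\Omega(\gamma^2/L)g$ | |
| Ben-David and Blais (2020) | $\epsilon$ | $\Omega(\gamma^2/L)g$ | all $\gamma$ at once |
| Watanabe and Yasunaga (2024) | $\epsilon$ | $\Omega(\gamma^2/L)g$ | abstaining circuits |
| This paper | $2\epsilon$ | $\Omega(\gamma^2/L)g$ | all $\gamma,\epsilon,g$ at once; all intervals; abstaining circuits |

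For one fixed triple $(\epsilon,g,\gamma)$ and ordinary circuits, our two parameters equal those of Barak et al. The improvement is that one object attains them for all triples, and that its intervals are hard-core too. Even at a single size, the theorem raises the density in the results of Ben-David and Blais and of Watanabe and Yasunaga to the optimal value.

The underlying partition also yields an XOR lemma (Theorem 15). Measure the cost of a circuit by its size divided by its squared correlation with the target. We show that, up to a factor $O(kn^3)$, the cheapest way to predict the XOR of $k$ copies of $f$ is to run one circuit on each copy separately.

### 1.3. Related Work

Several ingredients of our proof come from earlier work. The plan of linear programming duality followed by sampling is Nisan's, as reported in (Impagliazzo, 1995). The use of a random threshold to gain the factor 2 in density is due to Holenstein (2005). Ben-David and Blais (2020) bounded squared advantage by size for all circuits simultaneously. We score abstaining circuits by the potential decrease of Schapire and Singer (1998). This is within a factor 2 of the conditional squared advantage of Micciancio and Walter (2018), for which Watanabe and Yasunaga (2024) proved a hard-core lemma. To pass from measures to sets we use the dependent rounding of Gandhi et al. (2006). The main new ingredient is Lemma 7, which combines hypotheses of different sizes with no loss in density.

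Multicalibration gives partitions of another kind, in which the parts are easy to recognize and each large part contains a hard-core set (Casacuberta et al., 2024). Gopalan, Prabhakaran and Tankala (2026) construct certificates of hardness which serve many loss functions at once. These results concern one class of distinguishers, while our partition ranges over all circuit sizes.

The derivation of Yao's XOR lemma from hard-core sets is due to Impagliazzo; other proofs are surveyed in (Goldreich et al., 1995). Viola (2026) has recently refuted the "dream" version of the lemma stated in that survey, and has given proofs with improved parameters.

### 1.4. Organization

Section 2 contains definitions and standard facts. Section 3 proves the two lemmas which take the place of a boosting algorithm. Section 4 constructs the partition and the ordering, and Section 5 applies the partition to the XOR lemma.

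## 2. Hard-Core Set Overview

### 2.1. Definitions

Fix $n\ge1$ and $f:\{0,1\}^n\to\{-1,1\}$. Expectations of functions on $\{0,1\}^n$ are over a uniform input. Circuits have AND, OR and NOT gates of fan-in at most two. The size $|C|$ counts the gates, including the input and constant nodes which are used. Thus $|C|\ge1$, and fixing inputs does not increase size. All constants in asymptotic notation are absolute.

**Definition 1.** A *measure* is a map $M:\{0,1\}^n\to[0,1]$. Write $|M|=\sum_xM(x)$ and $\mu(M)=|M|/2^n$. If $|M|>0$, let $\mathcal D_M$ be the distribution $M/|M|$. We identify sets with their indicator functions. The function $f$ is *$\gamma$-hard-core on $M$ for size $s$* if $\Pr_{\mathcal D_M}[C=f]\le1/2+\gamma$ whenever $|C|\le s$.

**Definition 2.** For $g\ge1$, let $\epsilon_f(g)$ be the least value of $\Pr[C\ne f]$ over circuits of size at most $g$. The function $f$ is *$\epsilon$-hard for size $g$* if $\epsilon_f(g)\ge\epsilon$. Put $\epsilon_0=1/2$ and $\epsilon_j=\epsilon_f(4^j)$ for $j\ge1$. Let $J\ge0$ be the least index with $\epsilon_{J+1}=0$, and put

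$$\mu_j=2(\epsilon_j-\epsilon_{j+1}),\qquad 0\le j\le J.$$

The numbers $\mu_j$ are nonnegative multiples of $2^{-n}$, and $\sum_{i\ge j}\mu_i=2\epsilon_j$. In particular they sum to 1.

**Definition 3.** A *predictor* is a circuit with two output bits $c^+,c^-$. It computes the function $C=c^+-c^-$, where the value 0 means abstention. Given a nonzero measure $M$, put $p_\pm=\Pr_{\mathcal D_M}[fC=\pm1]$ and

$$\mathrm{gain}_M(C)=(\sqrt{p_+}-\sqrt{p_-})^2.$$

We say that $f$ has *resistance $h$ on $M$* if $\mathrm{gain}_M(C)\le|C|/h$ for every predictor $C$.

The predictors $C$ and $-C$ have the same size. Since gain is at most 1, every function has resistance 1 on every nonzero measure.

### 2.2. Basic Facts

**Fact 4.**

1. If $p_++p_->0$, then $\mathrm{gain}_M(C)\le (p_+-p_-)^2/(p_++p_-)\le2\,\mathrm{gain}_M(C)$.
2. If $f$ has resistance $h$ on $M$, then for every $\gamma>0$ it is $\gamma$-hard-core on $M$ for size $\gamma^2h$.
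3. If $M$ is a sum of nonzero measures $M_i$, then $|M|\,\mathrm{gain}_M(C)\le\sum_i|M_i|\,\mathrm{gain}_{M_i}(C)$.

**Proof:** Part 1 holds because $(\sqrt{p_+}+\sqrt{p_-})^2$ lies between $p_++p_-$ and $2(p_++p_-)$.

For part 2, a circuit of size $s$ with success probability $1/2+\beta$ gives a predictor of size at most $2s$. Its gain is at least $2\beta^2$ by part 1, so $\beta^2\le s/h$.

For part 3, let $u^\pm$ be the vector whose $i$-th entry is $(|M_i|\Pr_{\mathcal D_{M_i}}[fC=\pm1])^{1/2}$. The claim is the inequality $(\|u^+\|_2-\|u^-\|_2)^2\le\|u^+-u^-\|_2^2$. □

We use the following standard bounds on circuit size.

**Fact 5.**

1. The number of ones among $T$ bits can be computed in binary with $O(T)$ gates (Muller and Preparata, 1975).
2. Every linear threshold function of $b$ bits has a representation with integer weights of magnitude $2^{O(b\log b)}$ (Muroga et al., 1961). It therefore has a circuit of size polynomial in $b$.
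3. Every Boolean function of $n$ bits has a circuit of size $O(2^n/n)$ (Lupanov, 1958). Hence $4^J=O(2^n/n)$.
4. There are at most $s^2((n+5)s^2)^s$ predictors of size $s$. For $s\le2^n$ this is $2^{O(ns)}$.

## 3. Boosting at Many Scales

A booster forms one weighted vote of weak hypotheses and compares it with the hardness of $f$ at one size. We form a vote for each size $4^j$. The votes will have the following form, where $j_0\ge1$ is a sufficiently large absolute constant.

**Definition 6.** For $j\ge j_0$, a function $F:\{0,1\}^n\to\mathbb R$ is *$j$-simple* if it is a real linear combination of at most $6j$ output bits of one circuit of size at most $4^j/2$. For $j<j_0$, only the zero function is $j$-simple.

An $i$-simple function is $j$-simple for all $j\ge i$.

### 3.1. Combining the Votes

We keep a running estimate of $f(x)$. At stage $j$ the estimate moves toward the $j$-th vote, by no more than a prescribed step. Each move is an average of circuits of size at most $4^j$, scaled by the step, so the hardness of $f$ at that size limits its usefulness.

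**Lemma 7.** Let $F_j$ be $j$-simple for $0\le j\le J$, and let $t_0,\dots,t_J$ be real numbers. Then

$$\mathbf E\Big[\max_{0\le j\le J}\,(t_j-fF_j)\Big]\ \ge\ \sum_{j=0}^J\mu_jt_j .$$

**Proof:** Replace each pair $(t_j,F_j)$ by a pair $(t_i,F_i)$ with $i\le j$ and $t_i$ as large as possible. This preserves simplicity, does not increase the left side, and does not decrease the right side. We may therefore assume that $\theta_j=t_j-t_{j-1}\ge0$ for $j\ge1$.

Define $P_0=F_0=0$ and, pointwise,

$$P_j=\mathrm{median}\{P_{j-1}-\theta_j,\ F_j,\ P_{j-1}+\theta_j\}.$$

Since $f=\pm1$, the value $fP_j$ is the median of $fP_{j-1}-\theta_j$, $fF_j$ and $fP_{j-1}+\theta_j$. It is thus at least $\min\{fF_j,\,fP_{j-1}+\theta_j\}$, which gives

$$t_j-fP_j\le\max\{t_j-fF_j,\ t_{j-1}-fP_{j-1}\}.$$

By induction,

$$t_J-fP_J\le\max_j\,(t_j-fF_j).\tag{1}$$

We claim that for $1\le j\le J$,

$$\mathbf E[f\cdot(P_j-P_{j-1})]\le(1-2\epsilon_j)\theta_j.\tag{2}$$

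If $j<j_0$ or $\theta_j=0$, then $P_j=P_{j-1}$ and (2) is immediate. Otherwise, for real $u$, let $Q_u(x)$ be $1$ if $P_{j-1}(x)<F_j(x)-u$ and $-1$ if not. The difference $P_j-P_{j-1}$ is $F_j-P_{j-1}$ truncated to $[-\theta_j,\theta_j]$. Hence, for $u$ uniform in that interval,

$$P_j-P_{j-1}=\theta_j\,\mathbf E_u[Q_u].$$

To prove (2) it suffices to show that each $Q_u$ has a circuit of size at most $4^j$.

The median of three numbers is below a threshold exactly when at least two of them are. For $i\ge1$ and real $v$, the condition $P_i<F_j-v$ is therefore the majority of the three conditions

$$P_{i-1}<F_j-(v-\theta_i),\qquad F_i<F_j-v,\qquad P_{i-1}<F_j-(v+\theta_i).$$

Unfold this recursion down to $P_0=F_0$. The result expresses $Q_u$ as a formula with fewer than $2^j$ three-input majority gates and fewer than $2^j$ leaves. Each leaf has the form $F_i<F_j-v$, with $i<j$ and $v$ a constant.

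The circuits underlying $F_0,\dots,F_j$ have total size at most $\frac23 4^j$, and we build each of them once. Each leaf is a linear threshold function of at most $12j$ of their output bits. By Fact 5(2), the leaves and majority gates cost at most $2^j\,\mathrm{poly}(j)$ further gates. This is at most $4^j/3$ for $j\ge j_0$, which proves (2).

By (1) and (2), the expectation in the lemma is at least

$$t_J-\sum_{j=1}^J(1-2\epsilon_j)\theta_j=t_0+\sum_{j=1}^J2\epsilon_j(t_j-t_{j-1})=\sum_{j=0}^J\mu_jt_j.$$

The last equality uses $2\epsilon_0=1$ and $\epsilon_{J+1}=0$. □

### 3.2. Sampling the Votes

Keep one smallest predictor for each function from $\{0,1\}^n$ to $\{-1,0,1\}$. Let $\mathcal T_j$ be the finite set of pairs $\tau=(C_\tau,\lambda_\tau)$, where $C_\tau$ is such a predictor and $\lambda_\tau\in\{2^{-1},\dots,2^{-j}\}$. Put

$$G_\tau(x)=1-\exp(-\lambda_\tau f(x)C_\tau(x)).$$

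The next lemma replaces any nonnegative combination of these functions by a simple vote.

**Lemma 8.** There is an absolute constant $K_0\ge2$ with the following property. Let $j\ge j_0$ and $0<\mu\le1$, and let $a_\tau\ge0$ for $\tau\in\mathcal T_j$. Put $G=\sum_\tau a_\tau G_\tau$ and $b=\sum_\tau a_\tau|C_\tau|$. Then there are a $j$-simple function $F$ and a number $d\ge0$ such that

$$\mu d+\mathbf E[(G-d-fF)_+]\le \mu b\cdot\frac{K_0\ln(e/\mu)}{4^j},$$

where $z_+=\max\{z,0\}$.

**Proof:** If $b=0$, take $F=0$ and $d=0$. Otherwise put $\sigma=K_0b/4^j$ and $d=\sigma\ln(1/\mu)$. Let $Z_\tau$ be independent Poisson variables with means $a_\tau/\sigma$, and set

$$F=\sigma\sum_\tau Z_\tau\lambda_\tau C_\tau,\qquad T=\sum_\tau Z_\tau|C_\tau|.$$

For each fixed $x$, the Poisson moment generating function gives

$$\mathbf E_Z\big[e^{-f(x)F(x)/\sigma}\big]=\exp\Big(\sum_\tau\frac{a_\tau}\sigma\big(e^{-\lambda_\tau f(x)C_\tau(x)}-1\big)\Big)=e^{-G(x)/\sigma}.$$

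Since $z_+\le e^{z-1}$ for all real $z$, it follows that

$$\mathbf E_Z\,\mathbf E_x[(G-d-fF)_+]\le\sigma e^{-1-d/\sigma}=\sigma\mu/e.$$

Also $\mathbf E_Z[T]=4^j/K_0$. By Markov's inequality, and because $1/e+1/2<1$, some outcome satisfies both

$$\mathbf E_x[(G-d-fF)_+]\le\sigma\mu\qquad\text{and}\qquad T\le2\cdot4^j/K_0.$$

Fix this outcome. The left side of the claimed inequality is then at most $\sigma\mu\ln(e/\mu)$, as required.

It remains to check that $F$ is $j$-simple. We have $F=\sigma2^{-j}(V^+-V^-)$, where $V^\pm=\sum_\tau Z_\tau(2^j\lambda_\tau)c_\tau^\pm$. These are nonnegative integers below $8^j$, so they have at most $6j$ bits in all. To compute them, evaluate the sampled predictors, count their positive and negative output bits separately for each value of $\lambda$, and add the shifted counts. By Fact 5(1) this takes $O(T+j^2)$ gates, which is at most $4^j/2$ when $K_0$ and $j_0$ are large enough. □

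## 4. Hard-Core Partitions from Boosting

### 4.1. A Partition into Hard-Core Measures

**Theorem 9.** There is an absolute constant $c_1>0$ such that for every $f$ there are measures $M_0,\dots,M_J$ with

$$\sum_jM_j\equiv1\qquad\text{and}\qquad\mu(M_j)=\mu_j,$$

and such that whenever $\mu_j>0$, the function $f$ has resistance

$$h_j=\frac{c_14^j}{\ln(e/\mu_j)}$$

on $M_j$.

**Proof:** Call $j$ *active* if $j\ge j_0$ and $\mu_j>0$. For active $j$, put $\eta_j=K_0\ln(e/\mu_j)/4^j$. Let $\mathcal P$ be the polytope of tuples of measures with $\sum_jM_j\equiv1$. We first find a point of $\mathcal P$ satisfying

$$\mathbf E[M_j]=\mu_j\quad(\text{all }j),\qquad \mathbf E[M_jG_\tau]\le\mu_j\eta_j|C_\tau|\quad(j\text{ active},\ \tau\in\mathcal T_j).\tag{3}$$

Suppose that there is none. The separating hyperplane theorem then gives real multipliers $t_j$ for the equations, and nonnegative multipliers $a_{j,\tau}$ for the inequalities, such that every point of $\mathcal P$ satisfies

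$$\sum_j\mathbf E[M_j\cdot(t_j-G_j)]<\sum_j\mu_j(t_j-\eta_jb_j).$$

Here $G_j=\sum_\tau a_{j,\tau}G_\tau$ and $b_j=\sum_\tau a_{j,\tau}|C_\tau|$ for active $j$, while $G_j$, $b_j$ and $\eta_j$ are zero for the other indices. Choose the point of $\mathcal P$ which assigns each $x$ to an index maximizing $t_j-G_j(x)$. This gives

$$\mathbf E\big[\max_j(t_j-G_j)\big]<\sum_j\mu_j(t_j-\eta_jb_j).\tag{4}$$

For active $j$, take $F_j$ and $d_j$ from Lemma 8 with $\mu=\mu_j$. For the other indices take $F_j=0$ and $d_j=0$. Put $R_j=(G_j-d_j-fF_j)_+$. For every $j$ we then have

$$t_j-G_j\ge(t_j-d_j)-fF_j-R_j\qquad\text{and}\qquad\mu_jd_j+\mathbf E[R_j]\le\mu_j\eta_jb_j.$$

Each $R_j$ is nonnegative, so Lemma 7, applied to the numbers $t_j-d_j$, yields

$$\mathbf E\big[\max_j(t_j-G_j)\big]\ge\sum_j\mu_j(t_j-d_j)-\sum_j\mathbf E[R_j]\ge\sum_j\mu_j(t_j-\eta_jb_j).$$

This contradicts (4). Hence (3) has a solution.

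We now deduce resistance. Let $j$ be active and let $C$ be a predictor, with $p_\pm$ computed under $\mathcal D_{M_j}$. If $p_+=p_-$ the gain is zero. Otherwise, after negating $C$ if necessary, we may assume that $p_+>p_-$. Put $p=p_++p_-$ and $r=(p_+-p_-)/p\in(0,1]$. By Fact 4(1), the gain is at most $pr^2$.

If $r<2^{1-j}$, then $pr^2<4\cdot4^{-j}\le8\eta_j|C|$. Otherwise some $\lambda\in\{2^{-1},\dots,2^{-j}\}$ lies in $(r/4,r/2]$. Using (3) and the inequality $e^z\le1+z+z^2$ for $|z|\le1$, we get

$$\eta_j|C|\ge p_+(1-e^{-\lambda})+p_-(1-e^\lambda)\ge p\lambda(r-\lambda)\ge pr^2/8.$$

So $f$ has resistance $1/(8\eta_j)$ on $M_j$. For $j<j_0$ we use the trivial resistance 1. The theorem follows with $c_1=\min\{1/(8K_0),\,4^{-j_0}\}$. □

### 4.2. From Measures to an Ordering

Rounding each input independently would disturb the sizes of the parts. We use the following theorem to keep them exact.

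**Fact 10.** (Gandhi et al., 2006) Let each edge $e$ of a bipartite graph have a weight $w_e\in[0,1]$. There are random variables $X_e\in\{0,1\}$ such that:

1. $\mathbf E[X_e]=w_e$ for every edge.
2. At every vertex, the sum of the incident $X_e$ is always the floor or the ceiling of the sum of the incident weights.
3. The variables at any one vertex are *negatively correlated*. That is, for every set $U$ of edges at that vertex and each $b\in\{0,1\}$, we have $\Pr[X_e=b\text{ for all }e\in U]\le\prod_{e\in U}\Pr[X_e=b]$.

An *interval* of an ordering is a nonempty set of consecutive inputs.

**Lemma 11.** There are an absolute constant $K_1$ and an ordering of $\{0,1\}^n$, consisting of consecutive blocks $S_J,S_{J-1},\dots,S_0$ with $|S_j|=\mu_j2^n$, such that for every interval $I\subseteq S_j$ and every predictor $C$,

$$\mathrm{gain}_I(C)\le|C|\left(\frac2{h_j}+\frac{8K_1n}{|I|}\right).$$

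**Proof:** Apply Fact 10 to the graph which joins input $x$ to index $j$ with weight $M_j(x)$. The weights sum to 1 at each input, and to the integer $\mu_j2^n$ at index $j$. We obtain a random partition into blocks $S_j$ of the required sizes. Order each block uniformly at random.

Negatively correlated bits $X_i$ satisfy, for every $z>0$,

$$\mathbf E\big[z^{\sum_i X_i}\big]\le\prod_i\big(1+(z-1)\mathbf E[X_i]\big).\tag{5}$$

To see this, write $z^{X_i}$ as $1+(z-1)X_i$ when $z\ge1$, or as $z+(1-z)(1-X_i)$ when $z<1$, and expand the product.

Fix $\ell$ consecutive positions in block $j$, and let $I$ be the random set of inputs which occupy them. Fix also $A\subseteq\{0,1\}^n$. Put

$$Y=|I\cap A|,\qquad\kappa=\ell/|S_j|,\qquad\nu=\kappa\sum_{x\in A}M_j(x)=\ell\Pr_{\mathcal D_{M_j}}[A].$$

Given $S_j$, the set $I$ is a uniform subset of fixed size, so its membership indicators are negatively correlated. Applying (5) first to $I$ and then to $S_j$ gives

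$$\mathbf E[z^Y]\le\mathbf E\big[(1+(z-1)\kappa)^{|S_j\cap A|}\big]\le e^{(z-1)\nu}.$$

If $\nu=0$ then $Y=0$. Otherwise, for $y>0$, take $z=\sqrt{y/\nu}$. Since $\ln z\ge1-1/z$,

$$z^{-y}\,\mathbf E[z^Y]\le\exp\big((z-1)\nu-y(1-1/z)\big)=\exp\big(-(\sqrt y-\sqrt\nu)^2\big).$$

By Markov's inequality this bounds $\Pr[Y\ge y]$ when $y>\nu$, and $\Pr[Y\le y]$ when $y<\nu$. Hence for $t>0$,

$$\Pr\big[\,|\sqrt Y-\sqrt\nu|>t\,\big]\le2e^{-t^2}.$$

Apply this with $A=\{x:f(x)C(x)=1\}$ and $t^2=K_1n|C|$, for every predictor of size at most $2^n$ and every interval of positions within a block. There are at most $4^n$ such intervals. By Fact 5(4), the total failure probability is at most $\sum_{s=1}^{2^n}4^n\,2^{O(ns)}\,2e^{-K_1ns}$. This is less than 1 for a large enough $K_1\ge1$, so we may fix an ordering with no failures.

The bounds for $C$ and $-C$ show that, on passing from $M_j$ to $I$, each of $\sqrt{p_+}$ and $\sqrt{p_-}$ changes by at most $\sqrt{K_1n|C|/|I|}$. Therefore

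$$\sqrt{\mathrm{gain}_I(C)}\le\sqrt{|C|/h_j}+2\sqrt{K_1n|C|/|I|},$$

and squaring proves the claim. For $|C|>2^n$ the claimed bound exceeds 1 and is trivial. □

### 4.3. Simultaneous Hard-Core Set Construction

We can now prove the main theorem.

**Theorem 12.** There is an absolute constant $c>0$ such that every $f:\{0,1\}^n\to\{-1,1\}$ admits an ordering of $\{0,1\}^n$ with the following property. Let $g\ge1$, let $I$ be any interval among the first $2\epsilon_f(g)2^n$ inputs, and put $\delta=|I|/2^n$. Then $f$ has resistance

$$h=\frac{c\,\min\{g,\ |I|/n\}}{\ln(e/\delta)}$$

on $I$. In particular, for every $\gamma>0$, it is $\gamma$-hard-core on $I$ for size $\gamma^2h$.

**Proof:** Use the ordering of Lemma 11, and put $g^*=\min\{g,|I|/n\}$. If $g^*<4$, the claim is trivial for $c\le1/4$. Otherwise let $i=\lfloor\log_4g^*\rfloor\ge1$.

The blocks $S_J,\dots,S_i$ contain $2\epsilon_i2^n\ge2\epsilon_f(g)2^n$ inputs, so they cover $I$. Put $\delta_j=|I\cap S_j|/2^n$. For every predictor $C$, Fact 4(3) and Lemma 11 give

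$$\frac{\mathrm{gain}_I(C)}{|C|}\le\frac2\delta\sum_{j\ge i:\ \delta_j>0}\frac{\delta_j\ln(e/\mu_j)}{c_14^j}+\frac{8K_1n(J-i+1)}{|I|}.\tag{6}$$

We have $\delta_j\le\mu_j$ and $\delta_j\le\delta$, and the function $u\ln(e/u)$ is increasing on $(0,1]$. Thus

$$\delta_j\ln(e/\mu_j)\le\delta_j\ln(e/\delta_j)\le\delta\ln(e/\delta).$$

Summing the geometric series shows that the first term of (6) is $O(\ln(e/\delta)/g^*)$.

For the second term, put $w=|I|/(ng^*)\ge1$. By Fact 5(3), we have $4^{J-i}=O(2^n/(ng^*))=O(w/\delta)$. Consequently

$$J-i+1=O\big(\ln w+\ln(e/\delta)\big)=O\big(w\ln(e/\delta)\big).$$

The second term is therefore also $O(\ln(e/\delta)/g^*)$. This proves the bound on resistance, and Fact 4(2) gives the last assertion. □

Taking initial segments gives the direct strengthening of the theorem of Klivans and Servedio.

**Corollary 13.** Every $f$ has a family of sets $S(g)$, for $g\ge1$, such that $S(g')\subseteq S(g)$ whenever $g'\ge g$ and the following holds. If $0<\epsilon<1/2$ and $f$ is $\epsilon$-hard for size $g=O(\epsilon2^n/n)$, then $|S(g)|\ge2\epsilon2^n$, and for every $\gamma>0$ the function $f$ is $\gamma$-hard-core on $S(g)$ for size $\Omega(\gamma^2g/\log(1/\epsilon))$.

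**Proof:** Let $S(g)$ consist of the first $2\epsilon_f(g)2^n$ inputs. For $I=S(g)$ we have $\delta\ge2\epsilon$ and $\min\{g,|I|/n\}=\Omega(g)$. □

*Remark 1.* The set sizes are essentially optimal for each individual function. If $f$ is $\gamma$-hard-core on any set $T$ for size $g$, then every circuit of that size makes at least $(1/2-\gamma)|T|$ errors. Hence $|S(g)|\ge(1-2\gamma)|T|$. Some dependence on $|I|$ in Theorem 12 is also necessary, since $O(n|I|)$ gates suffice to compute $f$ on $I$.

*Remark 2.* The usual hard-core theorem makes no promise about its set against circuits larger than $g$. The set $S(g)$ retains the hardness of $f$ at all larger sizes. Suppose that $f$ is also $\epsilon'$-hard for size $g'\ge g$, where $0<\epsilon'<1/2$ and $g'=O(\epsilon'2^n/n)$. Since $S(g')\subseteq S(g)$, circuits up to size $\Omega(\gamma^2g'/\log(1/\epsilon'))$ make at least $(1-2\gamma)\epsilon'2^n$ errors inside $S(g)$.

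## 5. A Nearly Tight XOR Lemma

### 5.1. The XOR Problem

Let $f^{\oplus k}(x^1,\dots,x^k)=\prod_if(x^i)$. Define

$$W_k(f)=\min_C\frac{|C|}{|\mathbf E[Cf]|^{2k}},$$

where $C$ ranges over ordinary circuits with nonzero correlation, and write $W=W_1$. Thus $W(f^{\oplus k})$ is the smallest ratio of size to squared correlation for the XOR. Running one circuit on each of the $k$ inputs shows that $W(f^{\oplus k})=O(k\,W_k(f))$. We will show that no other strategy is much cheaper.

### 5.2. Conditioning on the Hardest Input

We follow Impagliazzo's derivation of the XOR lemma, with one change: we single out the hardest of the $k$ inputs.

**Lemma 14.** Let $M_0,\dots,M_m$ be measures summing to 1, and suppose that $f$ has resistance $h_j$ on each nonzero $M_j$. Put

$$q_j=\Big(\sum_{i\le j}\mu(M_i)\Big)^k-\Big(\sum_{i<j}\mu(M_i)\Big)^k.$$

Then every predictor $C$ for $f^{\oplus k}$ satisfies, under the uniform distribution,

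$$|\mathbf E[Cf^{\oplus k}]|\le\sum_jq_j\sqrt{2|C|/h_j},\qquad\mathrm{gain}(C)\le\sum_jq_j\min\{1,|C|/h_j\},$$

where the sums range over the nonzero measures.

**Proof:** Independently give each input $x^i$ a level, equal to $j$ with probability $M_j(x^i)$. The largest of the $k$ levels is $j$ with probability $q_j$.

Condition on all of the levels, and on all of the inputs except the first one which has the largest level $j$. The remaining input has distribution $\mathcal D_{M_j}$. The other values of $f$ are now constants. Up to sign, $C$ has therefore become a predictor for $f$ of size at most $|C|$.

Its conditional gain is at most $\min\{1,|C|/h_j\}$. By Fact 4(1), its conditional correlation is at most $\sqrt{2|C|/h_j}$ in absolute value. Average over the conditioning, using Fact 4(3) for the gain. □

**Theorem 15.** For every $f:\{0,1\}^n\to\{-1,1\}$ and every $k\ge1$,

$$\Omega\big(W_k(f)/n^3\big)\le W(f^{\oplus k})\le O\big(k\,W_k(f)\big).$$

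**Proof:** Only the lower bound remains. Apply Lemma 14 to the measures of Theorem 9. Some circuit of size at most $4^{j+1}$ has correlation $1-2\epsilon_{j+1}$ with $f$, so

$$q_j\le(1-2\epsilon_{j+1})^k\le\sqrt{4^{j+1}/W_k(f)}.$$

If $\mu_j>0$ then $\mu_j\ge2^{-n}$, and hence $h_j\ge c_14^j/(n+1)$. A circuit $C$ of size $s$ gives a predictor of size at most $2s$. Therefore

$$|\mathbf E[Cf^{\oplus k}]|\le4(J+1)\sqrt{\frac{(n+1)s}{c_1W_k(f)}}.$$

Since $J=O(n)$, the theorem follows. □

For comparison, write $\alpha(g)=1-2\epsilon_f(g)$. The classical XOR lemma, applied at one size $g$, bounds the correlation of size-$s$ circuits by $\alpha(g)^k+\sqrt{s/g}$, ignoring factors polynomial in $n$ and $k$. This gives the lower bound $\max_g\min\{g,\alpha(g)^{-2k}\}$ on $W(f^{\oplus k})$. If $\alpha(g)^{2k}$ grows like $g/N$ for $g\le N$, that bound is about $\sqrt N$, whereas Theorem 15 gives about $N$.

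### 5.3. Extensions

Watanabe and Yasunaga (2024) proved an XOR lemma for abstaining circuits whose main term is $(1-\epsilon)^k$, up to a constant factor. The optimal density improves the base of this term.

**Corollary 16.** Let $0<\epsilon<1/2$, and let $f$ be $\epsilon$-hard for size $g$. Then every predictor $C$ for $f^{\oplus k}$ satisfies

$$\mathrm{gain}(C)\le(1-2\epsilon)^k+O\big(|C|\log(1/\epsilon)/g\big).$$

**Proof:** The claim is trivial for $g<4$. Otherwise let $M$ be the sum of the measures $M_j$ of Theorem 9 over $j\ge\lfloor\log_4g\rfloor$, and put $\rho=\mu(M)\ge2\epsilon$. Each nonzero term satisfies $\mu_j\ln(e/\mu_j)\le\rho\ln(e/\rho)$. By Fact 4(3) and a geometric sum, $f$ has resistance $\Omega(g/\ln(e/\rho))$ on $M$. Now apply Lemma 14 to the pair $1-M,\ M$, with resistance 1 for the first measure. □
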